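# On the Spurious States of nonlinear Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the spurious states of a Hopfield network with $n$ neurons and $m=m(n)\to\infty$ independent unbiased patterns can be removed by a nonlinear synaptic function $G$, which may depend on $n$. We consider robustly stable states, whose local fields support them with a fixed relative margin up to a small average defect. We prove that some $G$ stores the patterns and has no such state away from them if and only if $\log m=o(\log n)$. For odd $d$ and $n^{1/(d+2)}\le m=o((n/\log n)^{1/d})$, we find how shallow a rule storing the patterns can make the states nearly orthogonal to them. The optimal ratio of their lowest energy to the energy of a pattern is $\gamma_d:=\min_Q (E|Q(N)|)^2/E(NQ(N))^2\sim 1/(2d)$, where $N$ is standard normal and $Q$ runs over the odd polynomials of degree at most $d$.

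## 1 Introduction

Let $\xi^{(1)},\dots,\xi^{(m)}$ be independent patterns, uniform on $\{-1,+1\}^n$, with $m=m(n)\to\infty$. A nonlinear network has the weights

$$w_{ij}:=\frac1n\,G\Big(\frac1{\sqrt m}\sum_{r=1}^m\xi_i^{(r)}\xi_j^{(r)}\Big),\quad i\ne j,\qquad w_{ii}:=0.\tag{1.1}$$

Here $G$ is any real function, and it may depend on $n$. In a state $\sigma\in\{-1,+1\}^n$, neuron $i$ has the field $h_i(\sigma):=\sum_jw_{ij}\sigma_j$ and the stability $S_i(\sigma):=\sigma_ih_i(\sigma)$. When updated, it flips if and only if $S_i(\sigma)<0$. We say that $G$ *stores the patterns* if

$$P\big(S_i(\xi^{(1)})>0\text{ for all }i\big)\longrightarrow1.\tag{1.2}$$

Let $N$ be standard normal. Mazza [1] considered a fixed bounded $G$ with bounded continuous derivative and $E(NG(N))>0$. He proved (1.2) for $m\le q_G\,n/(2\log n)$, where $q_G:=E(NG(N))^2/E(G(N)^2)\le1$. In this result, as in the replica analysis of Sompolinsky [2], the nonlinearity is only a source of noise. The critical case $E(NG(N))=0$ is left open in [1].

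We look for something that the nonlinearity can gain. The linear Hebbian rule stabilizes many states that were never stored, the simplest being $\mathrm{Sgn}(\xi^{(1)}+\xi^{(2)}+\xi^{(3)})$. Amit, Gutfreund and Sompolinsky [3] described these mixtures, and found that the large symmetric ones have about $2/\pi$ times the energy of a pattern. Rigorous results on spurious states are in [4], [5] and, most recently, [6]. Known remedies include thermal noise [3], unlearning [7] and many-body interactions [8]. The closest work to ours is that of van Hemmen, Kühn and their coauthors [9], [10]. They diagonalized (1.1) by products of patterns and studied the stable states for fixed $m$. We know of no work on the following question: *for how many patterns can the choice of $G$ alone remove the spurious states?*

To make this precise, put

$$\bar S(\sigma):=\frac1n\sum_iS_i(\sigma),\qquad s_i(\sigma):=\frac{S_i(\sigma)}{\bar S(\xi^{(1)})},\qquad D(\sigma):=\frac{\bar S(\sigma)}{\bar S(\xi^{(1)})}.$$

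The *depth* $D(\sigma)$ is the ratio of the energy of $\sigma$ to that of $\xi^{(1)}$. Neither $s_i$ nor $D$ changes when $G$ is multiplied by a positive constant. We call $\sigma$ *$(\kappa,\eta)$-stable* if

$$\frac1n\sum_i\Big(1-\frac{s_i(\sigma)}\kappa\Big)_+\le\eta.\tag{1.3}$$

We call the network *free of robust spurious states* if, for all $\kappa,\eta>0$, with probability tending to one every $(\kappa,\eta)$-stable state is within Hamming distance $2\eta n$ of some $\pm\xi^{(r)}$.

We prove that some $G$ stores the patterns and is free of robust spurious states if and only if

$$\log m=o(\log n).\tag{1.4}$$

Under (1.4), our network has a further property. From every state whose nearest pattern wins by a suitable margin $o(n)$, some order of single-neuron updates leads exactly to that pattern.

For polynomial loads we compute the size of the obstruction. For odd $d$, let $\mathcal Q_d$ be the space of odd polynomials of degree at most $d$, and set

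$$\gamma_d:=\min\big\{(E|Q(N)|)^2:\ Q\in\mathcal Q_d,\ E(NQ(N))=1\big\}>0.\tag{1.5}$$

If $n=O(m^{d+2})$, every $G$ that stores the patterns has a robustly stable state which is asymptotically orthogonal to all of them and has depth at least $\gamma_d-o(1)$. If moreover $m^d\log n=o(n)$, this constant is optimal. We have $\gamma_1=2/\pi$, $\gamma_3\approx0.264$ and $\gamma_d\sim1/(2d)$.

The first step, at $m\approx n^{1/3}$, is also where mixtures of a bounded number of patterns become removable. For $m^3\log n=o(n)$, a fixed bounded smooth $G$ destroys their robust stability. This function belongs to the critical case of [1].

## 2 Preliminaries

We write w.h.p. for "with probability tending to one". A random $o(1)$ tends to zero in probability, uniformly in the states and neurons concerned.

Give $\Omega:=\{-1,+1\}^m$ the uniform law and the componentwise product. Let $x_i:=(\xi_i^{(1)},\dots,\xi_i^{(m)})\in\Omega$ and $g(x):=G(m^{-1/2}\sum_rx^r)$, so that $w_{ij}=g(x_ix_j)/n$. Put

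$$\chi_A(x):=\prod_{r\in A}x^r,\qquad e_j:=\sum_{|A|=j}\chi_A,\qquad \ell_u(x):=\sum_ru_rx^r\quad(u\in\mathbb R^m).$$

Since $g$ is symmetric,

$$g=\sum_{j=0}^m\lambda_je_j,\qquad\|g\|_2^2=\sum_{j=0}^m\binom mj\lambda_j^2.\tag{2.1}$$

Each $e_j$ is a function of $\sum_rx^r$, so every sequence $(\lambda_j)$ comes from some $G$. Our $\lambda_1$ is the signal denoted by $\lambda_m$ in [1].

Let $f^{[j]}$ be the part of degree $j$ in the expansion of $f:\Omega\to\mathbb R$ in the $\chi_A$. As in [9], [10], we use the self-adjoint operator

$$Tf(x):=E_y\big(g(xy)f(y)\big)=\sum_j\lambda_jf^{[j]}(x).$$

A *mixture of at most $K$ patterns* is a state $\xi^f:=(f(x_i))_{i\le n}$, where $f:\Omega\to\{-1,+1\}$ depends on at most $K$ coordinates.

**Lemma 1** *(a) Let $f:\Omega\to[-1,1]$, and let the pairs $(x_i,\sigma_i)$ be i.i.d. with $\sigma_i=\pm1$ and $E(\sigma_i\mid x_i)=f(x_i)$. Then*

$$E\big((h_i(\sigma)-Tf(x_i))^2\big)\le\|g\|_2^2/n.$$

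*(b) Let $K$ be fixed, $m\le n$ and $\|g\|_2^2+\|g\|_\infty=o(n/\log n)$. Then $h_i(\xi^f)=Tf(x_i)+o(1)$, uniformly in $i$ and in the mixtures of at most $K$ patterns.*

Proof: Given $x_i$, the $n-1$ variables $g(x_ix_j)\sigma_j$ are i.i.d. with mean $Tf(x_i)$ and second moment $\|g\|_2^2$. Also $|Tf|\le\|g\|_2$. Adding the variance and the squared bias gives (a). Bernstein's inequality gives

$$P\big(|h_i(\xi^f)-Tf(x_i)|>t+\|g\|_2/n\big)\le2\exp\Big(-\frac{nt^2}{2\|g\|_2^2+2t\|g\|_\infty}\Big).$$

There are only polynomially many pairs $(i,f)$, which proves (b). $\square$

Our constructions use the rules

$$g_{d,L}:=e_1-L(e_3+e_5+\dots+e_d),\qquad d\text{ odd},\ L\ge1.\tag{2.2}$$

For $d=1$ this is the Hebbian rule. For $v\in\mathbb R^n$ let $M_A(v):=\frac1n\sum_iv_i\chi_A(x_i)$. Let $a(v):=(M_{\{r\}}(v))_{r\le m}$ be the vector of overlaps with the patterns, and let $b(v)$ collect the $M_A(v)$ with $|A|\in\{3,5,\dots,d\}$. Euclidean norms are written $|\cdot|$. For a state $\sigma$, let $\alpha_1\ge\alpha_2$ be the two largest of the numbers $|a_r(\sigma)|$.

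**Lemma 2** *Fix $d$ and $L$, let $g=g_{d,L}$, and assume $m^d\log n=o(n)$. Let $V$ be the span of the $\chi_A$ with $|A|$ odd and at most $d$. Then, uniformly in $i$, $r$ and $v$,*

$$h_i(\xi^{(r)})=\xi_i^{(r)}+o(1),\tag{2.3}$$

$$\tfrac1nv^{tr}Wv=|a(v)|^2-L|b(v)|^2+o(1)\,|v|^2/n.\tag{2.4}$$

*Uniformly in the states $\sigma$ and in the $\Pi\in V$, writing $\Pi^{[1]}=\ell_u$,*

$$\langle u,a(\sigma)\rangle\le E|\Pi|+\|\Pi\|_2\big(|b(\sigma)|+o(1)\big),\tag{2.5}$$

$$|a(\sigma)|\le1+o(1),\qquad\alpha_1+\alpha_2\le1+o(1).\tag{2.6}$$

Proof: Let $R:=\dim V\le m^d$. Then $\|g\|_2^2\le L^2R$ and $\|g\|_\infty\le LR$, so (2.3) follows from Lemma 1(b). Identity (2.4) is exact when $o(1)$ is replaced by $-g(1,\dots,1)/n$, which accounts for the missing diagonal.

Set

$$\zeta:=\sup_{\Pi\in V,\ \|\Pi\|_2\le1}\Big(\frac1n\sum_i|\Pi(x_i)|-E|\Pi|\Big)\ge0.$$

With independent signs $\varepsilon_i$, symmetrization and the contraction principle [11, Theorem 4.12] give

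$$E\zeta\le4E\sup_{\Pi\in V,\ \|\Pi\|_2\le1}\Big|\frac1n\sum_i\varepsilon_i\Pi(x_i)\Big|\le4\sqrt{R/n}\longrightarrow0.$$

For every state and every $\Pi\in V$ we have $\frac1n\sum_i\sigma_i\Pi(x_i)\le E|\Pi|+\zeta\|\Pi\|_2$. The left side is at least $\langle u,a\rangle-\|\Pi\|_2|b|$, which proves (2.5). The choices $\Pi=\ell_a$ and $\Pi=\pm x^r\pm x^{r'}$ in the same inequality give (2.6). $\square$

By (2.3), w.h.p. all the patterns are fixed points of these rules, and $\bar S(\xi^{(1)})=1+o(1)$.

## 3 Spurious States

To treat all synaptic functions, we first show that storage forces the noise to be small. No moment assumption is needed.

**Theorem 1** *Assume that $m/\log n\to\infty$ and that $G$ stores the patterns. Then $G$ can be modified, leaving $W$ unchanged w.h.p., so that $\lambda_1>0$ for large $n$ and $\|g\|_2^2=o(n\lambda_1^2)$.*

We prove this in the Appendix. After the modification we rescale so that $\lambda_1=1$. Then (2.1) and Lemma 1(a) give

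$$\|g\|_2^2=o(n),\qquad m=o(n),\qquad\bar S(\xi^{(1)})=1+o(1).\tag{3.1}$$

If $n=O(m^{d+2})$, then (2.1) also gives

$$\max_{d+2\le j\le m/2}|\lambda_j|\le\|g\|_2\binom m{d+2}^{-1/2}\longrightarrow0.\tag{3.2}$$

Thus a polynomial load limits the degrees that the rule can use. A similar cutoff is known for kernel regression and kernel spectra [12], [13].

**Theorem 2** *Let $d$ be odd and $n=O(m^{d+2})$, and let $G$ store the patterns. There is a random state $\sigma$ such that*

$$\alpha_1(\sigma)=o(1),\qquad D(\sigma)\ge\gamma_d-o(1),$$

*and, for every $\kappa>0$, $\sigma$ is $(\kappa,C_d\kappa^{1/d})$-stable w.h.p. The constant $C_d$ depends only on $d$.*

Proof: We may assume $\lambda_1=1$, (3.1) and (3.2). Put $k:=\lfloor m/2\rfloor$ and $Z(x):=k^{-1/2}\sum_{r\le k}x^r$. The odd functions of $Z$ are exactly the odd symmetric functions of $x^1,\dots,x^k$. This space is preserved by $T$ and by each map $f\mapsto f^{[j]}$. Its elements of degree at most $d$ are the $Q(Z)$ with $Q\in\mathcal Q_d$.

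Let $\mathcal F$ be the compact convex set of odd functions of $Z$ with values in $[-1,1]$. Let $f$ maximize $E(f\,Tf)$ over $\mathcal F$, and set $p:=Tf$. The derivative at $f$ in the direction $\mathrm{Sgn}(p)-f$ is non-positive, where $\mathrm{Sgn}(0):=0$. Hence $E|p|\le E(fp)$, and so

$$fp=|p|\quad\text{on }\Omega.\tag{3.3}$$

We now bound the maximum from below. Let

$$c_n:=\min\{E|Q(Z)|:\ Q\in\mathcal Q_d,\ E(ZQ(Z))=1\}.$$

The variables $Z$ converge in law to $N$ and have bounded moments of each order. Therefore $E|Q(Z)|\to E|Q(N)|$ and $E(ZQ(Z))\to E(NQ(N))$, uniformly on bounded subsets of $\mathcal Q_d$. It follows that $c_n^2\to\gamma_d$.

The functional $Q(Z)\mapsto c_nE(ZQ(Z))$ has norm one for the $L^1$ norm. By the Hahn–Banach theorem it is represented by a function $f_0$ of $Z$ with $|f_0|\le1$. Passing to the odd part, we may take $f_0\in\mathcal F$. The part of $f_0$ of degree at most $d$ is then $c_nZ$. By (3.2) and (3.3),

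$$E|p|=E(f\,Tf)\ge E(f_0\,Tf_0)\ge\gamma_d-o(1).\tag{3.4}$$

Draw $\sigma$ from $f$ as in Lemma 1(a). By (3.3), $\sigma_ip(x_i)=|p(x_i)|$ almost surely, so

$$E\big((S_i(\sigma)-|p(x_i)|)^2\big)\longrightarrow0.\tag{3.5}$$

Since $\|p\|_2\le\|g\|_2=o(\sqrt n)$, Chebyshev's inequality gives $\bar S(\sigma)=E|p|+o(1)$. With (3.4), this proves the bound on the depth.

By symmetry and Parseval's identity, $|E(a_r(\sigma))|\le k^{-1/2}$ for all $r$. Moreover $\sum_r\mathrm{Var}(a_r(\sigma))\le m/n\to0$. Hence $\alpha_1(\sigma)=o(1)$.

Finally, (3.2) shows that $\|p-Q_n(Z)\|_2\to0$ for some $Q_n\in\mathcal Q_d$. By (3.4), $E|Q_n(N)|\ge\gamma_d/2$ for large $n$. The Carbery–Wright inequality [14] states that

$$P\big(|Q(N)|\le t\,E|Q(N)|\big)\le Cd\,t^{1/d}$$

for nonzero polynomials of degree at most $d$, with $C$ absolute. The set $\{|Q_n|\le2\kappa\}$ consists of at most $d$ intervals, and the distribution function of $Z$ converges uniformly to that of $N$. Hence, for a suitable $C_d$,

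$$P(|Q_n(Z)|\le2\kappa)\le\tfrac12C_d\kappa^{1/d}+o(1).$$

Write $S_i(\sigma)=|Q_n(Z(x_i))|+\epsilon_i$, so that $E(\epsilon_i^2)\to0$ by (3.5). When $\frac12\le\bar S(\xi^{(1)})\le2$,

$$(1-s_i(\sigma)/\kappa)_+\le\mathbf 1\{|Q_n(Z(x_i))|\le2\kappa\}+2|\epsilon_i|/\kappa.$$

Averaging over $i$ finishes the proof. $\square$

The rules (2.2) approach the constant $\gamma_d$.

**Theorem 3** *Let $d$ be odd and $\varepsilon>0$. There are $L$ and $\delta>0$ with the following property. If $m^d\log n=o(n)$, then $g_{d,L}$ stores the patterns, and w.h.p. every state with $\alpha_1(\sigma)\le\delta$ has $D(\sigma)\le\gamma_d+\varepsilon$.*

Proof: Let $Q$ attain (1.5), and fix $\eta>0$. By Khintchine's inequality, each moment of $\ell_u$ is bounded uniformly over unit vectors $u$ of any dimension. In particular $\|Q(\ell_u)\|_2\le B$ for some $B=B(d)$. By these bounds and Lindeberg's theorem, there is $\delta>0$ such that every unit vector with $\|u\|_\infty\le\delta/\sqrt{\gamma_d}$ satisfies

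$$E(\ell_uQ(\ell_u))\ge\tfrac12,\qquad E|Q(\ell_u)|\le(\sqrt{\gamma_d}+\eta)\,E(\ell_uQ(\ell_u)).$$

Let $\alpha_1(\sigma)\le\delta$. By (2.4) we need only consider the case $|a|^2>\gamma_d$. Take $u:=a/|a|$ and apply (2.5) to $\Pi:=Q(\ell_u)\in V$. The left side of (2.5) is $E(\Pi\ell_a)=|a|\,E(\ell_uQ(\ell_u))$. Therefore

$$|a|\le\sqrt{\gamma_d}+\eta+2B|b|+o(1).$$

Since $|a|+\sqrt{\gamma_d}\le3$ w.h.p., (2.4) gives

$$\bar S(\sigma)\le\gamma_d+3\eta+6B|b|-L|b|^2+o(1)\le\gamma_d+3\eta+9B^2/L+o(1).$$

Choose $\eta$ small and $L$ large. $\square$

For large $d$ we can control all states. Given $\sigma$, let $\xi$ be a nearest element of $\{\pm\xi^{(1)},\dots,\pm\xi^{(m)}\}$. Put $\Delta:=\{i:\sigma_i\ne\xi_i\}$ and $\rho:=|\Delta|/n=(1-\alpha_1)/2$.

**Theorem 4** *For every $\varepsilon\in(0,1)$ there are $d$ and $L$ with the following property. If $m^d\log n=o(n)$ and $g=g_{d,L}$, then w.h.p. all the patterns are strict fixed points, and every state with $\Delta\ne\emptyset$ satisfies*

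$$\frac1{|\Delta|}\sum_{i\in\Delta}s_i(\sigma)\le\varepsilon-(\alpha_1-\alpha_2).\tag{3.6}$$

Proof: Choose $\rho_0>0$ such that $16\rho\log(2e/\rho)\le\varepsilon/2$ on $(0,\rho_0]$. Put

$$\eta:=\varepsilon\rho_0/3,\qquad\beta_j:=\eta^{2-2j}4^j/j!,\qquad B^2:=\sum_{j\ge1}\beta_j.$$

Choose an odd $d$ with $\sum_{j>d}\beta_j\le\eta^2$, and take $L\ge\max(1,B^2/(4\eta))$.

Let $v:=\sigma-\xi$, and let $\mu$ be the average of $S_i(\sigma)$ over $\Delta$. The vector $v$ equals $2\sigma$ on $\Delta$ and vanishes elsewhere, so

$$2\rho\mu=\tfrac1nv^{tr}W\sigma.\tag{3.7}$$

By (2.3), it is enough to prove $\mu\le\varepsilon/2-(\alpha_1-\alpha_2)+o(1)$.

*The case $\rho\ge\rho_0$.* We use Riesz products, as in the classical proof of Sidon's theorem [15]. Let $u$ be the vector $a=a(\sigma)$ with the modulus of its largest coordinate reduced from $\alpha_1$ to $\alpha_2$. Then $\|u\|_\infty=\alpha_2$, and $|u|\le2$ by (2.6). With $t:=1/\max(\alpha_2,\eta)$, consider

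$$\Pi_\infty:=\frac1{2t}\Big(\prod_r(1+tu_rx^r)-\prod_r(1-tu_rx^r)\Big).$$

Both products are non-negative with mean one, so $E|\Pi_\infty|\le1/t\le\alpha_2+\eta$. The function $\Pi_\infty$ is odd, its linear part is $\ell_u$, and

$$\|\Pi_\infty^{[j]}\|_2^2\le t^{2j-2}|u|^{2j}/j!\le\beta_j.$$

Its truncation $\Pi$ at degree $d$ thus lies in $V$, with $E|\Pi|\le\alpha_2+2\eta$ and $\|\Pi\|_2\le B$. Now (2.5) reads

$$|a|^2-\alpha_1^2+\alpha_1\alpha_2\le\alpha_2+2\eta+B|b|+o(1).$$

We have $B|b|-L|b|^2\le\eta$, and $\frac1n\xi^{tr}W\sigma=\alpha_1+o(1)$ by (2.3). From (3.7) and (2.4) we obtain

$$2\rho\mu=\bar S(\sigma)-\alpha_1+o(1)\le-(1-\alpha_1)(\alpha_1-\alpha_2)+3\eta+o(1).$$

Division by $2\rho=1-\alpha_1\ge2\rho_0$ gives the claim.

*The case $0<\rho<\rho_0$.* Here we use a union bound, in the manner of [4], [5]. Fix a set of $l$ neurons and a sign $\sigma_i$ for each of them. Let $X_r$ be the sum of $\sigma_i\xi_i^{(r)}$ over this set. The $X_r$ are independent and $E\exp(X_r^2/(4l))\le\sqrt2$, so

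$$P\Big(\sum_rX_r^2>4l(m+y)\Big)\le e^{-y}.$$

There are at most $(2en/l)^l$ choices of the set and the signs. Take $y:=2l\log(2en/l)$. The total probability of failure is at most $\sum_{l=1}^n(l/(2en))^l\to0$. Hence w.h.p., for all states,

$$|a(v)|^2\le16\rho\big(m/n+2\rho\log(2e/\rho)\big).$$

By (2.3), $\frac1nv^{tr}W\xi=-2\rho(1+o(1))$. By (2.4), $\frac1nv^{tr}Wv\le|a(v)|^2+o(1)\rho$. Substituting $\sigma=\xi+v$ in (3.7) yields $\mu\le-1+\varepsilon/2+o(1)$. This suffices, since $\alpha_1-\alpha_2\le1$. $\square$

**Corollary 1** *Under the assumptions of Theorem 4, the following hold w.h.p. for all states.*

*(a) If $\alpha_1-\alpha_2>\varepsilon$, updating the neurons of $\Delta$ one at a time, in a suitable order, leads to $\xi$.*

*(b) No fixed point has $0<\rho\le\frac14-\varepsilon$.*

*(c) Some path of single flips joins $\sigma$ to $\xi$ with depth always at least $D(\sigma)-2\varepsilon$.*

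*(d) If $\kappa\ge2\varepsilon$, every $(\kappa,\eta)$-stable state has $\rho\le2\eta$.*

Proof: Flipping a neuron of $\Delta$ raises $\alpha_1$ by $2/n$ and changes every other overlap by $2/n$. Thus $\xi$ remains nearest, and $\alpha_1-\alpha_2$ does not decrease.

In (a), inequality (3.6) therefore supplies an unstable neuron of $\Delta$ at each step. In (b), (2.6) gives $\alpha_1-\alpha_2\ge4\varepsilon-o(1)$, so (a) applies. In (c), we can always flip a neuron of $\Delta$ with $s_i\le\varepsilon$. Each such flip lowers $D$ by at most $4\varepsilon/n$, and there are at most $n/2$ flips. For (d), restrict the sum in (1.3) to $\Delta$ and use (3.6) to get $\rho(1-\varepsilon/\kappa)\le\eta$. $\square$

**Corollary 2** *Let $m\to\infty$. There are synaptic functions that store the patterns and are free of robust spurious states if and only if $\log m=o(\log n)$.*

Proof: Suppose $\log m=o(\log n)$. Then $m^d\log n=o(n)$ for every fixed $d$. Choose $n_1<n_2<\cdots$ so that Theorem 4 and Corollary 1, with $\varepsilon=1/(j+1)$, hold with probability at least $1-1/j$ for $n\ge n_j$. Use the corresponding rule for $n_j\le n<n_{j+1}$, and apply (d).

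Otherwise, $m^{d+2}\ge n$ along a subsequence for some odd $d$. Theorems 1 and 2 hold along subsequences, with the same proofs. If $G$ stores the patterns and $C_d\kappa^{1/d}\le1/8$, they give w.h.p. a $(\kappa,1/8)$-stable state with $\rho=\frac12-o(1)$. $\square$

Mixtures of a bounded number of patterns are much cheaper to remove.

**Theorem 5** *(a) Let $n=O(m^3)$, and let $G$ store the patterns. For every $\eta>0$, the state $\mathrm{Sgn}(\xi^{(1)}+\xi^{(2)}+\xi^{(3)})$ is $(\frac12,\eta)$-stable w.h.p.*

*(b) Let $K$ be fixed, $L:=4^K$ and $m^3\log n=o(n)$. Then $g_{3,L}$ stores the patterns. For every $\kappa>0$, w.h.p. no mixture of at most $K$ patterns, other than the $\pm\xi^{(r)}$, is $(\kappa,2^{-K-1})$-stable.*

Proof: (a) The state is $\xi^f$ with $f=\frac12(x^1+x^2+x^3-x^1x^2x^3)$. By (3.2) with $d=1$, we have $\lambda_3\to0$. Hence $f\,Tf=\frac12|x^1+x^2+x^3|+o(1)\ge\frac12-o(1)$. Now use Lemma 1(a) and (3.1).

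(b) Let $f$ be a $\pm1$-valued function of $K$ coordinates which is not a signed coordinate. We claim that $f\,Tf\le0$ at some point of $\{-1,+1\}^K$.

The Fourier coefficients of $f$ are multiples of $2^{1-K}$. If $f^{[3]}\ne0$, then $E(f\,Tf)\le1-L4^{1-K}<0$, and the claim holds.

Suppose that $f^{[3]}=0$ and that the claim fails. Then $f\,f^{[1]}>0$ everywhere. After permuting coordinates and changing their signs,

$$f^{[1]}=\sum_{r\le k}c_rx^r,\qquad c_1\ge\dots\ge c_k>0,\qquad k\ge2.$$

Put $\ell:=\sum_{r<k}c_rx^r$ and

$$\varphi:=\tfrac12\big(f|_{x^k=1}-f|_{x^k=-1}\big)=\mathbf 1\{|\ell|<c_k\}.$$

Then $E\varphi=c_k>0$, and $\varphi^{[2]}=0$ because $f^{[3]}=0$. Consequently

$$E(\varphi\ell^2)=E(\varphi)\sum_{r<k}c_r^2\ge c_k^2\,E(\varphi).$$

This is impossible, since $\ell^2<c_k^2$ where $\varphi=1$. The claim follows.

By Hoeffding's inequality, each point of $\{-1,+1\}^K$ is carried by a fraction $2^{-K}+o(1)$ of the neurons, uniformly in the choice of the $K$ patterns. By Lemma 1(b), the neurons carrying the point of the claim have $s_i(\xi^f)\le o(1)$. The left side of (1.3) is thus at least $2^{-K}-o(1)$. $\square$

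**Example 1** Let $G$ be fixed and bounded, with bounded continuous derivative and $E(NG(N))>0$. Then $\lambda_1\sim E(NG(N))/\sqrt m$ by [1], while (2.1) gives $\lambda_j=O(m^{-3/2})$ uniformly for $3\le j\le m/2$. If $m=o(n)$, the rescaled rule satisfies (3.1), and (3.2) with $d=1$. The conclusions of Theorem 5(a), and of Theorem 2 with $d=1$, then hold however slowly $m$ grows.

**Example 2** A fixed critical function can do better. Let

$$G(z):=\sum_{l=1}^3c_l\,e^{l^2/2}\sin(lz),\qquad\mu_j:=\sum_{l=1}^3c_l\,l^j.$$

The numbers $\mu_1,\mu_3,\mu_5$ can be prescribed freely, and $E(NG(N))=\mu_1$. In $\sin(\theta\sum_rx^r)$, the coefficient of $e_j$ is $(-1)^{(j-1)/2}\sin^j\theta\cos^{m-j}\theta$ for odd $j$, and zero for even $j$. With $\theta=l/\sqrt m$ this gives

$$\lambda_1=\frac{\mu_1}{\sqrt m}+\frac{4\mu_3-\mu_5}{12\,m^{3/2}}+O(m^{-5/2}),\qquad\lambda_3=-\frac{\mu_3}{m^{3/2}}+O(m^{-5/2}),$$

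and $\lambda_j=O(m^{-5/2})$ for every other fixed $j$.

Take $\mu_1=0$, $\mu_3=L=4^K$ and $\mu_5=4L-12$. In each fixed degree, the coefficients of $m^{3/2}g$ converge to those of $g_{3,L}$. Lemma 1(b) applies to $m^{3/2}g$ when $m^3\log n=o(n)$, so Theorem 5(b) holds for this $G$. Both $G$ and $-G$ are critical, and their signals are eventually positive and negative respectively. This confirms the guess in Remark 1 of [1].

**Example 3** Clearly $\gamma_1=2/\pi$. Let $t>0$ solve $2(1-t^2)e^{-t^2/2}=1$, and put $F(z):=\mathrm{Sgn}(z(z^2-t^2))$. The equation for $t$ says that $E(F(N)(N^3-3N))=0$. Every cubic admissible in (1.5) therefore has

$$E|Q(N)|\ge E(F(N)Q(N))=E(NF(N)),$$

with equality for $Q(z)=z(z^2-t^2)/(3-t^2)$. Hence $\gamma_3=\frac2\pi(2e^{-t^2/2}-1)^2\approx0.264$.

We show in the Appendix that $\gamma_d\sim1/(2d)$. For $m=\lceil n^\theta\rceil$, the optimal depth given by Theorems 2 and 3 is thus asymptotic to $\theta/2$ as $\theta\to0$.

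**Remark 1** Corollary 2 concerns stability in the sense of (1.3). We do not know whether the state of Theorem 2 can always be chosen as an exact fixed point. Conversely, Theorem 4 does not exclude exact fixed points that are almost equidistant from two patterns, although Corollary 1(c) bounds their energy barriers.

**Remark 2** Corollary 1(a) asserts that a good order of updates exists, not that every order is good. Under synchronous updates, the rules (2.2) with $d\ge3$ have the two-cycle $\pm\xi^{(1)}\xi^{(2)}\xi^{(3)}$, by Lemma 1(b).

## 4 Appendix

**Proof of Theorem 1**

By Hoeffding's inequality, $P(|\sum_rx^r|>m/3)\le2e^{-m/18}=o(n^{-2})$. We may therefore set $g=0$ on this event. Outside it, given $\sum_rx^r$, each value of $x^1$ has probability at least $1/3$. Hence $Y:=x^1g(x)$ satisfies

$$P(Y\in-A)\ge\tfrac12P(Y\in A)\quad\text{for all Borel sets }A.\tag{4.1}$$

Let $Y_{ij}:=\xi_i^{(1)}\xi_j^{(1)}g(x_ix_j)$, so that $nS_i(\xi^{(1)})=\sum_{j\ne i}Y_{ij}$. Each $Y_{ij}$ has the law of $Y$. The variables in one row are independent, and so are any two belonging to different unordered pairs.

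Let $p_n\to0$ be the probability that the event in (1.2) fails, and put $\delta:=\sqrt{p_n}+1/n$. Let $\tau\ge0$ be the largest number with $P(|Y|\ge\tau)\ge\delta/n^2$. Since $Y$ takes finitely many values, $P(|Y|>\tau)<\delta/n^2$. The function $\tilde g:=g\mathbf 1\{|g|\le\tau\}$ thus gives the same matrix as $g$ with probability at least $1-\delta$.

Denote the truncated variables by $\tilde Y$ and $\tilde Y_{ij}$. They also satisfy (4.1). Put

$$\lambda:=E\tilde Y,\qquad v^2:=nE(\tilde Y^2).$$

By (1.2), $v>0$ for large $n$. We must show that $n\lambda/v\to+\infty$.

By (1.2) and Chebyshev's inequality, $n\lambda/v$ is bounded below. If our assertion fails, there is a subsequence on which $n\lambda/v$ is bounded and $\tau/v$ is either bounded or tends to infinity.

*Suppose that $\tau/v$ is bounded.* The sums $U_n:=v^{-1}\sum_{j\ge2}\tilde Y_{1j}$ have bounded means, variances tending to one, and bounded fourth moments. Along a further subsequence they converge in law to a variable $U$ of variance one.

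The summands of $U_n$ are i.i.d. and tend to zero in probability. By the limit theorem for triangular arrays [16, Chapter XVII], $U$ is infinitely divisible. Its Lévy measure $\nu$ is the vague limit of $nP(\tilde Y/v\in\cdot)$ on $\mathbb R\setminus\{0\}$.

Since $U$ is not constant, it has a Gaussian component or $\nu\ne0$. In the second case, (4.1) shows that $\nu$ charges the negative half-line. Either way, $U$ has an independent summand that is unbounded below, so $P(U<0)>0$. Then $\liminf P(U_n<0)>0$, contrary to (1.2).

*Suppose that $\tau/v\to\infty$.* Let $I$ count the pairs $i<j$ with $Y_{ij}\le-\tau$. Let $I'$ count those among them for which also $\sum_{l\ne i,j}Y_{il}<\tau$. By (4.1), for large $n$,

$$EI\ge\binom n2\frac\delta{3n^2}\ge\frac\delta7.$$

The sum over $l$ is independent of $Y_{ij}$. With probability at least $1-\delta/n$ it equals its truncated version, whose second moment is $O(v^2)=o(\tau^2)$. Thus $EI'=(1-o(1))EI$.

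Pairwise independence gives $E(I'^2)\le E(I^2)\le EI+(EI)^2$. If $I'>0$, some $S_i(\xi^{(1)})$ is negative. By the Cauchy–Schwarz inequality,

$$p_n\ge P(I'>0)\ge(1-o(1))\frac{EI}{1+EI}\ge\frac\delta8$$

for large $n$. This contradicts $p_n=o(\delta)$. $\square$

**Proof that $\gamma_d\sim1/(2d)$**

For the upper bound, let $H_j$ be the Hermite polynomials orthonormal for the law of $N$, so that $zH_j=\sqrt{j+1}\,H_{j+1}+\sqrt j\,H_{j-1}$. Put

$$k:=(d-1)/2,\qquad J:=\lfloor\sqrt k\rfloor,\qquad U:=\sum_{l=0}^JH_{k-2l}.$$

Then $E(U(N)^2)=J+1$ and $E(N^2U(N)^2)\ge4J(k-2J)$. The polynomial $zU(z)^2$ lies in $\mathcal Q_d$. By the Cauchy–Schwarz inequality,

$$\gamma_d\le\Big(\frac{E(|N|U(N)^2)}{E(N^2U(N)^2)}\Big)^2\le\frac{E(U(N)^2)}{E(N^2U(N)^2)}\le\frac{1+o(1)}{2d}.$$

For the lower bound, let $\psi_j$ be the Hermite functions, orthonormal in $L^2(dz)$. They satisfy $|\psi_j|\le1$ and

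$$z\psi_j=\sqrt{(j+1)/2}\,\psi_{j+1}+\sqrt{j/2}\,\psi_{j-1}.$$

Hence $\|z^l\psi_j\|_2\le(2(d+l))^{l/2}$ for $j\le d$. Fix $\varepsilon>0$, and put $A:=(1+\varepsilon)\sqrt{2d}$ and $l:=\lfloor\varepsilon d\rfloor$. For large $d$ and $|z|>A$ we have $|z|\le A^{2-l}|z|^l/|z|$. The Cauchy–Schwarz inequality then gives

$$\int_{|z|>A}|z\psi_j|\,dz\le A^2(1+\varepsilon)^{-l/2},\qquad j\le d.$$

For $Q\in\mathcal Q_d$, the function $F(z):=Q(z)e^{-z^2/2}$ is a combination of $\psi_0,\dots,\psi_d$ whose coefficients are at most $\int|F|$ in modulus. Therefore

$$\int|zF|\,dz\le\big(A+(d+1)A^2(1+\varepsilon)^{-l/2}\big)\int|F|\,dz.$$

It follows that $E(NQ(N))\le(A+o(1))E|Q(N)|$, so $\gamma_d\ge(A+o(1))^{-2}$. Letting $\varepsilon\to0$ completes the proof. $\square$
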